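# A Cell-by-Cell Dichotomy for Assignment with Diversity Quotas

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Assignment with Type Constraints, agents are divided into types and items into blocks, and each type-block pair, or *cell*, has a cap on its number of matches. Benabbou et al. showed that maximizing welfare is NP-hard in general but easy for type-uniform or block-uniform utilities, and asked which other cases are easy. We determine how far their positive result extends under restrictions placed on each cell separately.

We define *tame* cells and show that they can be recognized in polynomial time. Roughly, a cell is tame if its cap is zero, its cap costs nothing, or its utilities are additive in the agent and the item up to defects that are sparse relative to the cap. If all cells are tame, the natural linear relaxation has an integral optimum, which we find in polynomial time. Conversely, allowing copies of any one other cell alongside the uniform cells rules out an approximation scheme, unless P = NP. The same dichotomy holds for every set of cells closed under deleting agents and items and adding zero-utility ones. For such sets, two types suffice for hardness.

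## 1 Introduction

Singapore's housing authority limits the share of flats in each block that an ethnic group may occupy. A planner who wants to maximize the residents' total utility therefore faces a matching problem with one extra constraint per group and block. Benabbou, Chakraborty, Ho, Sliwinski and Zick [2] formalized this as Assignment with Type Constraints (AssignTC) and proved it NP-complete. They also solved two special cases by minimum-cost flow. In the *type-uniform* case, agents of one type have identical utilities. In the *block-uniform* case, each agent is indifferent among the items of a block.

Both assumptions are fragile. In a market satisfying both, one household that dislikes one flat is enough to break them. It is natural to ask how much individual variation an exact algorithm can tolerate, and the existence of further tractable cases is among the open questions of [2].

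Both assumptions can also be checked one type-block pair at a time. We classify conditions of this kind, and find that the tolerable amount of variation depends on the size of the quota.

### 1.1 Our Contributions

A *domain* is a set of permitted cells, each consisting of a utility matrix and a cap. We call a domain *rich* if it contains all uniform cells, or if it is closed under deleting rows and columns and adding zero ones.

Our main result is a lower bound (Theorem 4.1). **If a rich domain contains even one cell that is not tame, then AssignTC on that domain is NP-hard to approximate within some constant factor.** It is hard even to distinguish instances where the quotas cost nothing from instances where they cost a constant fraction of the welfare.

The lower bound is exact: instances whose cells are all tame are solvable in polynomial time (Theorem 4.2). Both results rest on a structure theorem, which characterizes tame cells by one forbidden configuration (Theorem 3.2).

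Section 5 draws four consequences.

- A matrix is tame under every cap exactly when its entries have the form $\max\{0,a_i+b_j\}$.
- Start from positive additive utilities in each cell, lower at most $r\ge1$ entries per agent and $s\ge1$ per item, and allow additional zero rows and columns. With caps $\lambda\ge1$, the problem is easy if $r+s\le\lambda$ and hard to approximate otherwise.
- For approval utilities, tameness is a simple matching condition.
- On a rich domain, market-clearing prices with quota surcharges exist in every instance exactly when all cells are tame.

### 1.2 Related work

AssignTC is a special case of Bounded Color Matching, from which it inherits a $\frac12$-approximation [2, 14]. The closest classification is that of Hommelsheim, Jehmlich and Mühlenthaler [8]. They study rainbow matchings, which use at most one edge per color, in general graphs. Their tractable cases are, roughly, those in which almost all color classes are complete multipartite. For utilities in $\{0,1\}$ and cap one, tame cells are complete bipartite graphs with isolated vertices, in agreement with their condition. Our classification covers arbitrary weights and caps, and caps above one admit new tractable structures.

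The form of our theorem follows two earlier results. Gul and Stacchetti [7] showed that gross substitutes form a maximal domain for the existence of equilibria. Feder [4] derived hardness of bounded-occurrence constraint satisfaction from a single failure of an exchange axiom. For markets with distributional constraints, Kojima, Sun and Yu [10] characterize the constraints that preserve substitutability, and Jalota, Ostrovsky and Pavone [9] give constraint structures that guarantee integral optima. We instead fix the constraint structure and classify the utilities.

We borrow two techniques. Deducing integrality from the edge directions of demand polytopes is the method of Danilov, Koshevoy and Murota [3] and of Baldwin and Klemperer [1]. Encoding a truth value in a cycle comes from the classical reduction to three-dimensional matching [6].

## 2 Preliminaries

We write $z^+=\max\{0,z\}$. For a matching $K$, its vertex set is $V(K)$ and its total utility is $u(K)$.

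**Definition 2.1 (AssignTC [2]).** An instance has $n$ agents partitioned into types $N_1,\dots,N_k$, and $m$ items partitioned into blocks $M_1,\dots,M_l$. It specifies rational utilities $u(i,j)\ge0$ and integer caps $\lambda_{pq}\ge0$. The task is to find a matching of maximum utility with at most $\lambda_{pq}$ pairs in each $N_p\times M_q$.

Let $\mathrm{OPT}_C$ be this maximum and $\mathrm{OPT}$ the maximum without caps. Their ratio $\mathrm{OPT}/\mathrm{OPT}_C$ is the *price of diversity*. The *relaxation* is

$$
\max\sum_{i,j}u(i,j)x_{ij}\quad\text{subject to}\quad \sum_jx_{ij}\le1,\quad\sum_ix_{ij}\le1,\quad\sum_{i\in N_p,\,j\in M_q}x_{ij}\le\lambda_{pq},\quad x\ge0 .
$$

**Definition 2.2 (Cells and domains).** A *cell* is a nonnegative rational matrix, with agents as rows and items as columns, together with a cap $\lambda$. We identify cells that differ by renaming rows and columns. A cell is *uniform* if all its rows are equal or all its columns are equal.

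A *domain* $\mathcal D$ is a set of cells. The problem AssignTC$(\mathcal D)$ consists of the instances whose $kl$ cells all belong to $\mathcal D$. A domain is *closed* if it is preserved under deleting rows and columns and adding all-zero ones, with the cap unchanged. It is *rich* if it is closed or contains every uniform cell.

In a cell with cap $\lambda$, a *square* $(S,T)$ consists of $\lambda+1$ agents and $\lambda+1$ items. Given real numbers $a_i$ and $b_j$, a square is *positive* if $a_i+b_j>0$ throughout $S\times T$. A pair $(i,j)$ is *tight* if $u(i,j)=a_i+b_j$, and a *defect* if $u(i,j)<a_i+b_j$.

**Definition 2.3 (Tame cells).** A cell is *slack* if, ignoring its cap, it has a maximum-utility matching with at most $\lambda$ pairs. It is *nearly additive* if there are numbers $a_i,b_j$ such that:

- **(A1)** $u(i,j)\le(a_i+b_j)^+$ for all $i,j$;
- **(A2)** some square is positive;
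- **(A3)** every nonempty rectangle $X\times Y$ of defects inside a positive square has $|X|+|Y|\le\lambda$.

A cell is *tame* if it has cap zero, is slack, or is nearly additive.

**Example 2.4.** Take the $3\times3$ matrix with zeros on the diagonal and ones elsewhere. It is not uniform. With cap $2$ it is nearly additive: put $a_i=b_j=\frac12$, so that every rectangle of defects is a single entry. With cap $1$ it is not tame, by Theorem 3.2 below.

We use standard facts on linear programming and total unimodularity [13]. In particular, the fractional bipartite matchings of total size at most a given integer form an integral polytope. Also, a rational linear program with a finite optimum has a rational, strictly complementary pair of primal and dual optima, computable in polynomial time.

## 3 The Structure of Tame Cells

**Definition 3.1 (Obstruction).** A square is *binding* if every maximum-utility matching within it, ignoring the cap, has $\lambda+1$ pairs. The union of these matchings is its *optimal graph*. An *obstruction* is a binding square whose optimal graph is disconnected.

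For example, if $\lambda\ge1$, a binding square with a unique optimal matching is an obstruction.

**Theorem 3.2.** *A cell is tame if and only if it has no obstruction. This can be decided in polynomial time.*

A cell with cap zero has no obstruction, so assume $\lambda\ge1$ for the rest of the section. We need four lemmas. The first is classical [11].

**Lemma 3.3.** *For a bipartite graph $H$ on a square $(S,T)$, the following are equivalent:*

1. *The union of the perfect matchings of $H$ is a connected graph on $S\cup T$.*
2. *Every nonempty rectangle $X\times Y$ without edges has $|X|+|Y|\le\lambda$.*
3. *$H-i-j$ has a perfect matching for all $i\in S$ and $j\in T$.*

We call such a graph *flexible*.

*Proof.* (1⇒2) The average of the perfect matchings is a doubly stochastic matrix with connected support. Suppose $X\times Y$ has no edges and $|X|+|Y|>\lambda$. The rows $X$ send all their mass to $T\setminus Y$, which has at most $|X|$ columns. These columns then receive no other mass, so the support is disconnected.

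(2⇒3) Suppose $X\subseteq S-i$ has fewer than $|X|$ neighbors in $T-j$. Then it has at least $\lambda+1-|X|\ge1$ non-neighbors, contradicting (2). Hall's theorem now applies.

(3⇒1) The graph has an edge, and every edge extends to a perfect matching. So every component has equally many agents and items. Choosing $i$ and $j$ in different components would contradict (3). ∎

Numbers $\pi_v$ on the agents and items are *covering prices* if $u(i,j)\le\pi_i+\pi_j$ for all pairs. Pairs attaining equality are again called tight.

**Lemma 3.4.** *(a) A binding square has positive rational covering prices whose tight pairs are exactly the edges of its optimal graph.*

*(b) Suppose a square has positive covering prices and a perfect matching of tight pairs. Then it is binding, and its optimal matchings are exactly the tight perfect matchings.*

*Proof.* For (a), take a strictly complementary pair $(x,\pi)$ for the uncapped matching program of the square. The vector $x$ is an average of optimal matchings, so it saturates every vertex. Hence $\pi>0$. A tight pair has $x_{ij}>0$ and therefore lies in the optimal graph. The converse is complementary slackness.

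For (b), every matching satisfies $u(K)\le\pi(V(K))\le\pi(S\cup T)$. Both are equalities exactly when $K$ is tight and perfect. ∎

Let $w_r$ be the largest utility of a matching in the cell with at most $r$ pairs.

**Lemma 3.5.** *A slack cell has no binding square. In a cell that is not slack, every matching attaining $w_{\lambda+1}$ with at most $\lambda+1$ pairs spans a binding square.*

*Proof.* Suppose $L$ is a maximum-utility matching of the cell with $|L|\le\lambda$, and $K$ is optimal in a binding square. Some component $P$ of $K\triangle L$ is an augmenting path for $L$. All its vertices lie in $V(K)$, so $K\triangle P$ is a matching with $\lambda$ pairs inside the square. Thus $u(K\triangle P)<u(K)$. This gives $u(L\triangle P)>u(L)$, a contradiction.

The sequence $w_r$ is concave, being the value of a linear program with right-hand side $r$. If the cell is not slack, it follows that $w_{\lambda+1}>w_\lambda$. This proves the second claim. ∎

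**Lemma 3.6.** *Let $G$ be a bipartite graph with no isolated vertices and with a matching of size $\lambda+1$. If every square of $G$ that has a perfect matching is flexible, then every square of $G$ is flexible.*

*Proof.* Some square is flexible. By symmetry between agents and items, it suffices to show that a flexible square $(S,T)$ stays flexible when an agent $i'\in S$ is replaced by an agent $i\notin S$.

If $i$ has a neighbor in $T$, Lemma 3.3(3) gives the new square a perfect matching, and we are done. Otherwise, take a neighbor $j\notin T$ of $i$ and any $j'\in T$. The square $(S-i'+i,\;T-j'+j)$ has a perfect matching, so it is flexible. But its rectangle $\{i\}\times(T-j')$ has no edges, contradicting Lemma 3.3(2). ∎

*Proof of Theorem 3.2.*

**Tame cells have no obstruction.** By Lemma 3.5, we may assume the cell is nearly additive. Let $(S,T)$ be a binding square, $K$ an optimal matching in it, and $\pi$ the prices of Lemma 3.4(a). Put

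$$
\sigma_i=\pi_i-a_i\quad(i\in S),\qquad \sigma_j=b_j-\pi_j\quad(j\in T).
$$

Then $\pi_i+\pi_j-(a_i+b_j)=\sigma_i-\sigma_j$. On $K$ we have $u(i,j)=\pi_i+\pi_j>0$, so (A1) gives $\sigma_i\le\sigma_j$. Consequently all the values $\sigma_v$ lie between $\sigma_-=\min_{i\in S}\sigma_i$ and $\sigma_+=\max_{j\in T}\sigma_j$. We claim that $\sigma_-=\sigma_+$.

Suppose not. Let $S_0$ consist of $\lambda+1$ agents of the cell with the largest $a_i$, and let $T_0$ consist of $\lambda+1$ items with the largest $b_j$. Put $\alpha=\min_{S_0}a_i$ and $\beta=\min_{T_0}b_j$. By (A2), $\alpha+\beta>0$.

Some $i\in S$ has $a_i\le\alpha$, so $\sigma_+\ge\sigma_i>-\alpha$. Likewise $\sigma_-<\beta$. The open intervals $(\sigma_-,\sigma_+)$ and $(-\alpha,\beta)$ therefore intersect. Choose $\theta$ in both, different from every $\sigma_v$, and set

$$
X=\{i\in S:\sigma_i<\theta\},\qquad Y=\{j\in T:\sigma_j>\theta\}.
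$$

Both sets are nonempty. Every pair of $K$ has an end in one of them, so $|X|+|Y|\ge\lambda+1$. Every pair in $X\times Y$ is a defect, since there $u(i,j)\le\pi_i+\pi_j<a_i+b_j$.

Moreover, $a_i>-\theta$ on $X\cup S_0$, and $b_j>\theta$ on $Y\cup T_0$. So $X\times Y$ extends to a positive square. This contradicts (A3) and proves the claim.

Thus $\pi_i+\pi_j=a_i+b_j$ on $S\times T$. The square is positive, and its optimal graph consists of all its pairs that are not defects. By (A3) and Lemma 3.3, this graph is connected.

**Cells without obstructions are tame.** Assume the cell is not slack. Take a matching $K$ as in Lemma 3.5, and let $(S_0,T_0)$ be the binding square it spans. Denote the prices from Lemma 3.4(a) by $a_i$ and $b_j$. Their tight graph is flexible. Extend them by

$$
a_i=\max_{j\in T_0}\bigl(u(i,j)-b_j\bigr)\quad(i\notin S_0),\qquad
b_j=\max_{i\in S_0}\bigl(u(i,j)-a_i\bigr)\quad(j\notin T_0). \tag{1}
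$$

Now $u(i,j)\le a_i+b_j$ whenever $i\in S_0$ or $j\in T_0$. Every agent has a tight partner in $T_0$, and every item has one in $S_0$. The square $(S_0,T_0)$ witnesses (A2).

Put $\alpha=\min_{S_0}a_i$ and $\beta=\min_{T_0}b_j$. We have

$$
a_i\le\alpha\quad(i\notin S_0),\qquad b_j\le\beta\quad(j\notin T_0). \tag{2}
$$

To see this, let $i_0\in S_0$ attain $\alpha$, and let $(i,j)$ be tight with $j\in T_0$. Adding $(i,j)$ to a tight perfect matching of $(S_0-i_0,T_0-j)$ gives utility $u(K)-\alpha+a_i$. This cannot exceed $w_{\lambda+1}=u(K)$. The argument for items is symmetric.

For (A1), suppose $u(i,j)>(a_i+b_j)^+$ for some $i\notin S_0$ and $j\notin T_0$. The function

$$
g(\theta)=(a_i+\theta)^++(b_j-\theta)^+
$$

equals $(a_i+b_j)^+$ on the segment with endpoints $-a_i$ and $b_j$. By (2), this segment meets $[-\alpha,\beta]$. By continuity, $g(\theta)<u(i,j)$ for some $\theta\in(-\alpha,\beta)$.

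Choose $\pi_i>(a_i+\theta)^+$ and $\pi_j>(b_j-\theta)^+$ with sum $u(i,j)$. Price $S_0$ by $a+\theta$ and $T_0$ by $b-\theta$. These are positive covering prices on $(S_0+i)\times(T_0+j)$, and $(i,j)$ is the only tight pair at $i$ or $j$. By Lemma 3.4(b), this pair and any $\lambda$ pairs of $K$ span an obstruction. This contradiction proves (A1).

For (A3), let $(S,T)$ be a positive square. By (2), $\min_Sa_i\le\alpha$ and $\min_Tb_j\le\beta$. So $a_i+b_j>0$ throughout $(S\cup S_0)\times(T\cup T_0)$. Let $G$ be the tight graph on this rectangle. It contains $K$ and has no isolated vertices.

For a suitable $\theta$, the numbers $a_i+\theta$ and $b_j-\theta$ are all positive on the rectangle, and by (A1) they are covering prices. By Lemma 3.4(b), every square of $G$ with a perfect matching is binding. It is not an obstruction, so it is flexible. Lemma 3.6 shows that $G$ is flexible on $(S,T)$, and Lemma 3.3(2) gives (A3).

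**Recognition.** First test whether the cell is slack. If it is not, compute $a$ and $b$ as in (1). By the above, the cell is tame exactly when these numbers satisfy (A1) and (A3). Condition (A1) is checked entry by entry.

For (A3), consider the rectangles $\{i:a_i\ge a_{i^*}\}\times\{j:b_j\ge b_{j^*}\}$ that have $a_{i^*}+b_{j^*}>0$ and at least $\lambda+1$ rows and columns. Every positive square lies in one of them. Condition (A3) fails exactly when one of them contains a nonempty rectangle of defects with $|X|+|Y|>\lambda$, since such a rectangle can be shrunk to $|X|+|Y|=\lambda+1$ and then extended to a positive square. Maximizing $|X|+|Y|$ over rectangles of defects through a given defect is a maximum independent set problem in a bipartite graph. It takes polynomial time. ∎

## 4 The Complexity of Assignment on a Domain

**Theorem 4.1.** *Let $\mathcal D$ be a rich domain containing a cell that is not tame. There is $\varepsilon>0$, depending only on that cell, such that it is NP-hard to distinguish instances of* AssignTC$(\mathcal D)$ *with $\mathrm{OPT}_C=\mathrm{OPT}$ from those with $\mathrm{OPT}_C\le(1-\varepsilon)\mathrm{OPT}$. Moreover, the relaxation of some instance has no integral optimum. If $\mathcal D$ is closed, both statements hold with only two types.*

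The number of types cannot be lowered, since the problem with one type is a flow problem.

We reduce from the following result of Feige [5]. Consider CNF formulas in which every clause has three distinct variables and every variable occurs in five clauses. For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every truth assignment violates at least an $\varepsilon_0$ fraction of the clauses.

The idea is to use an obstruction as a gate: one agent can enter it only if another leaves.

*Proof.* By Theorem 3.2, some cell $C\in\mathcal D$ has an obstruction $(S,T)$. Its cap $\lambda$ is at least one. Take the prices of Lemma 3.4(a). Subtract the least item price from every item price and add it to every agent price. The tight graph is unchanged, agent prices are positive, item prices are nonnegative, and some item $j$ has price zero.

Fix a tight perfect matching $K$, and let $i$ be the partner of $j$. Choose $(i',j')\in K$ in a different component of the tight graph, and put $\omega=u(i',j')$. Call the other $\lambda-1$ agents *inner*. The component of $(i',j')$ has equally many agents and items and does not contain $i$. Hence:

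> (∗) If $i'$ and all inner agents are matched along tight pairs of the square, one of them holds $j'$.

**Construction for a closed domain.** Let the formula have $\mu$ clauses. We define an instance, along with prices used only in the analysis.

1. For each clause, create a *clause agent* of type 1 and price $\pi_i$.
2. For each occurrence $o$ of a variable in a clause, create a copy of the square with its utilities and prices. Its items form a new block. The clause agent plays the role of $i$, and its other agents are new and of type 1. Write $c_o$ for the copy of $i'$ and $f_o$ for the copy of $j'$.
3. For each $o$, add an item $g_o$ of price $\pi_{j'}$ in a block of its own, with $u(c_o,g_o)=\omega$. Define $(h_o^{\mathrm T},h_o^{\mathrm F})$ to be $(f_o,g_o)$ if the occurrence is positive, and $(g_o,f_o)$ if it is negated.
4. For a variable with occurrences $o_1,\dots,o_5$, indexed cyclically, add *link agents* $d_1,\dots,d_5$ of type 2 and price $\pi_{i'}$. Agent $d_r$ has utility $\omega$ for $h^{\mathrm T}_{o_r}$ and for $h^{\mathrm F}_{o_{r+1}}$.

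All other utilities are zero, and all caps equal $\lambda$. Up to zero rows and columns, each cell is either the obstruction or the single entry $\omega$. So all cells belong to $\mathcal D$.

The prices are covering. Let $W$ be their sum, so that $W\le\Lambda\mu$ for a constant $\Lambda$ depending only on $C$. In a matching, call an agent *faulty* if she is unmatched or is matched along a pair that is not tight. The agent prices and the positive gaps between price sums and utilities come from a fixed finite set of positive numbers. Let $\delta$ be its minimum. A matching with $\varphi$ faulty agents then has utility at most

$$
W-\delta\varphi. \tag{3}
$$

For every formula, the relaxation has value $W$. To attain it, give weight $1$ to the pairs of $K$ at inner agents. Give weight $\frac12$ to $(c_o,f_o)$, to $(c_o,g_o)$, and to both valued pairs of each link agent. Give each clause agent $\frac13$ of each of her three copies of $j$. This solution respects the caps, uses only tight pairs, and saturates every vertex of positive price. Since the uncapped matching polytope is integral, $\mathrm{OPT}=W$ as well.

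**Satisfiable formulas.** Fix a satisfying assignment. The link agents of a true variable take its items $h_o^{\mathrm T}$, and those of a false variable take its items $h_o^{\mathrm F}$.

If the literal at $o$ is true, a link agent now holds $f_o$, and we give $g_o$ to $c_o$. If it is false, a link agent holds $g_o$, and we give $f_o$ to $c_o$. Inner agents follow $K$. Each clause agent takes the copy of $j$ at one true literal of her clause.

Every block receives at most $\lambda$ agents of type 1 and at most one of type 2. No agent is faulty, and all unassigned items have price zero. Hence $\mathrm{OPT}_C=W$.

**Unsatisfiable formulas.** Consider a feasible matching with $\varphi$ faulty agents. Call a variable *clean* if none of its link agents is faulty, and no agent $c_o$ or inner agent of its occurrences is faulty.

At an occurrence $o$ of a clean variable, either $c_o$ holds $g_o$, or (∗) shows that an agent of the copy holds $f_o$. So link agents hold at most one of these two items. There are five link agents, so they hold exactly one at each occurrence.

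If $d_r$ holds $h^{\mathrm T}_{o_r}$, then $d_{r-1}$ cannot hold $h^{\mathrm F}_{o_r}$, and must hold $h^{\mathrm T}_{o_{r-1}}$. Thus the link agents hold either all the items $h^{\mathrm T}_o$ or all the items $h^{\mathrm F}_o$. Set the variable to true or false accordingly, and set the variables that are not clean arbitrarily.

At a false literal of a clean variable, a link agent holds $g_o$. Then $c_o$ and the $\lambda-1$ inner agents exhaust the cap of the copy. It follows that a violated clause with three clean variables has a faulty clause agent. Each other faulty agent affects one variable, and so at most five clauses. Altogether, at most $5\varphi$ clauses are violated.

For an unsatisfiable formula, (3) therefore gives $\mathrm{OPT}_C<W$, so the relaxation has no integral optimum. For the negative instances of Feige's problem, $\varphi\ge\varepsilon_0\mu/5$. We may take $\varepsilon=\delta\varepsilon_0/(5\Lambda)$.

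**Domains containing all uniform cells.** Here we may neither delete from $C$ nor pad it, so we make three changes.

- Each occurrence receives a full, disjoint copy of $C$. Its agents form a type and its items form a block. Every agent or item outside these copies forms a type or block by itself.
- The clause agent is replaced by the three separate copies of $i$ and two new items of price zero. Each of these agents has utility $\pi_i$ for both new items.
- Fix $\Phi$ larger than every entry of $C$. In each copy, an agent outside $S$ gets price $\Phi$ and a private item of price $0$ and utility $\Phi$. An item outside $T$ gets price $\Phi$ and a private agent of price $1$ and utility $\Phi+1$.

Every cell other than the copies of $C$ has one row, has one column, or is zero. It is therefore uniform, and we give it cap one. No pair of $C$ outside $S\times T$ is tight.

In the two solutions of value $W$, match all private partners. In the integral one, the two copies of $i$ that do not take $j$ take the clause's new items. In the fractional one, each copy of $i$ takes $\frac13$ of its copy of $j$ and $\frac13$ of each new item.

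Clean variables are decoded as before. At a violated clause with clean variables, three agents have only two tight items available, so one of them is faulty. The same estimates follow, with new constants $\delta$ and $\Lambda$. ∎

### 4.1 Nothing Else Is Hard: Tame Instances

**Theorem 4.2.** *If every cell of an instance is tame, its relaxation has an integral optimum, and one can be found in polynomial time.*

We first describe how one cell responds to prices. Fix positive prices $\pi$ on its agents and items, not necessarily covering. The *surplus* of a matching is $s(K)=u(K)-\pi(V(K))$. A matching is *demanded* if it maximizes surplus among matchings with at most $\lambda$ pairs. Let $D(\pi)$ be the convex hull of the indicator vectors of $V(K)$ over all demanded $K$. Write $e_v$ for the unit vector at $v$.

**Lemma 4.3.** *In a tame cell, every edge of $D(\pi)$ is parallel to some $e_i+e_j$, $e_i-e_{i'}$ or $e_j-e_{j'}$, where $i,i'$ are agents and $j,j'$ are items.*

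*Proof.* A small change of the prices keeps them positive and makes the given edge equal to all of $D(\pi)$. Then exactly two vertex sets $V(K)\ne V(L)$ are demanded. Let $s^*=s(K)=s(L)$.

The set $K\triangle L$ consists of cycles and paths, and the ends of the paths form $V(K)\triangle V(L)$. If there is just one path, the edge has the stated direction. Suppose there are at least two.

Let $Q$ be a union of some, but not all, of the paths. The matchings $K\triangle Q$ and $L\triangle Q$ have total surplus $2s^*$, and neither has a demanded vertex set. So one of them has more than $\lambda$ pairs. This has three consequences.

- We have $|K|=|L|$. Otherwise, take $Q$ to be an augmenting path for the smaller matching.
- The common size is $\lambda$, and every path has an odd number of edges. Otherwise, a single path serves as $Q$.
- There are exactly two paths. Otherwise, take $Q$ to consist of one path augmenting $K$ and one augmenting $L$.

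Hence $R=V(K)\cup V(L)$ is the vertex set of a square. The matching $K$ misses an agent $i$ and an item $j$ of $R$, while $L$ misses a different agent $i'$ and a different item $j'$.

Let $P$ be the path augmenting $K$. The matching $L\triangle P$ respects the cap and is not demanded, so $s(K\triangle P)>s^*$. Every matching $J$ in the square with at most $\lambda$ pairs therefore satisfies

$$
u(J)\le s^*+\pi(R)<u(K\triangle P).
$$

So the square is binding. By Theorem 3.2 and Lemma 3.4(a), it has covering prices $\rho$ with a flexible tight graph.

Put $\eta=\rho-\pi$. By Lemma 3.3(3), for any agent $v$ and item $w$ of $R$, the best matching with vertex set $R\setminus\{v,w\}$ has surplus $\eta(R)-\eta_v-\eta_w$. The surpluses for $(i,j')$ and $(i',j)$ thus have the same sum as those for $(i,j)$ and $(i',j')$, namely $2s^*$. Both are at most $s^*$, so both equal $s^*$. This gives a third demanded vertex set, a contradiction. ∎

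*Proof of Theorem 4.2.*

**Integrality.** For a solution $x$, let $y_{c,v}$ be the total weight of the pairs of cell $c$ at vertex $v$. Choose a generic positive vector $\gamma$, so that $\gamma\cdot y$ has a unique minimizer $y^*$ among the vectors $y$ of optimal solutions. For small $\tau>0$, the feasible solutions maximizing $u\cdot x-\tau\,\gamma\cdot y$ are exactly the original optima with $y=y^*$.

Write this perturbed program as follows. The restriction of $x$ to each cell $c$ lies in the integral polytope $P_c$ of fractional matchings respecting that cell's cap. The cells are linked by the constraints $\sum_cy_{c,v}\le1$.

Let $z_v\ge0$ be optimal multipliers of the linking constraints, and put $\pi_{c,v}=z_v+\tau\gamma_{c,v}>0$. By duality, $x$ is optimal exactly when it maximizes surplus over each $P_c$ and satisfies the linking constraints with complementary slackness. Therefore $y^*$ is the only vector satisfying

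$$
y_c\in D_c(\pi_c)\ \text{ for all }c,\qquad \sum_cy_{c,v}\le1\ \text{ for all }v,\ \text{ with equality if }z_v>0. \tag{4}
$$

Let $F_c$ be the face of $D_c(\pi_c)$ containing $y_c^*$ in its relative interior. Consider the equations defining the affine hulls of the faces $F_c$, together with the linking constraints that hold with equality at $y^*$. Their only solution is $y^*$, since a small step toward another solution would preserve (4).

Negate all item coordinates. By Lemma 4.3, every edge of $F_c$ now has a direction $e_v-e_w$. Join $v$ and $w$ whenever this direction occurs. The edge directions of a polytope span the directions of its affine hull. So the affine hull of $F_c$ is described by fixing the coordinate sum on each component of the resulting graph. These sums are integers because $F_c$ has integer vertices.

Each variable now has coefficient one in exactly one component equation and at most one linking equation. The coefficient matrix is a submatrix of the incidence matrix of a bipartite graph, and so is totally unimodular. Hence $y^*$ is integral.

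Each $y_c^*$ is therefore the indicator vector of the vertex set of a demanded matching. By (4), the union of these matchings is an optimum.

**Algorithm.** Deleting an agent or item from one cell means fixing its variables in that cell to zero. This creates no obstruction, so the integrality argument applies after any number of deletions.

Visit each pair $(c,v)$ once, and delete $v$ from $c$ if the value of the relaxation does not decrease. Consider an integral optimum of the final program. It matches $v$ within $c$ for every surviving pair $(c,v)$, since otherwise that deletion would have succeeded. Thus every vertex survives in at most one cell.

The remaining cells are disjoint, and we solve each by minimum-cost flow. The procedure uses $nl+mk+1$ linear programs. ∎

## 5 Where the Boundary Lies

A planner may want a utility model that is tractable however the quotas are set. The next result shows that, on rich domains, the most general such model is the positive part of a sum of a block-uniform and a type-uniform function, unless P = NP.

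**Corollary 5.1.** *A matrix is tame under every cap if and only if $u(i,j)=(a_i+b_j)^+$ for some real $a_i,b_j$.*

*Proof.* Suppose $u(i,j)=(a_i+b_j)^+$, so that there are no defects. If some square is positive, the cell is nearly additive. Otherwise, every square $(S,T)$ contains a pair with $a_i+b_j\le0$. If that square were binding, its optimum would use only positive entries and equal $a(S)+b(T)$. But any perfect matching of $(S-i,T-j)$ has at least this utility. So no square is binding, and the cell is slack by Lemma 3.5.

Conversely, suppose the matrix is tame under cap one. Let $(i_0,j_0)$ be a largest entry, and put $a_i=u(i,j_0)-u(i_0,j_0)$ and $b_j=u(i_0,j)$. The formula holds in row $i_0$ and column $j_0$.

For any other pair $(i,j)$, consider the two perfect matchings of $(\{i_0,i\},\{j_0,j\})$. If one has utility above $u(i_0,j_0)$, the square is binding. Both must then be optimal, which gives $u(i,j)=a_i+b_j$. Otherwise, $u(i,j)=0$ and $a_i+b_j\le0$. ∎

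Larger caps leave room for individual dislikes, up to a sharp threshold. For integers $r,s,\lambda\ge1$, let $\mathcal D_{r,s,\lambda}$ consist of the following cells with cap $\lambda$. Start from a matrix with positive entries $a_i+b_j$. Lower at most $r$ entries per row and at most $s$ per column to arbitrary nonnegative values. Then add any number of zero rows and columns.

**Corollary 5.2.** *If $r+s\le\lambda$, then* AssignTC$(\mathcal D_{r,s,\lambda})$ *is solvable in polynomial time. Otherwise it has no polynomial-time approximation scheme unless P = NP, even with two types and utilities in $\{0,1\}$.*

*Proof.* Binding squares have no zero row or column, so we may ignore the added ones. If no square remains, the cell is slack. Otherwise (A1) and (A2) hold, and a rectangle of defects has $|X|\le s$ and $|Y|\le r$. So $r+s\le\lambda$ implies tameness.

If $r+s>\lambda$, start from an all-ones square. Set to zero a nonempty rectangle with $|X|\le s$, $|Y|\le r$ and $|X|+|Y|=\lambda+1$. The ones still contain a perfect matching, but their graph is not flexible. The square is thus an obstruction. Apply Theorem 4.1 to the closed domain it generates. ∎

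**Corollary 5.3.** *A cell with utilities in $\{0,1\}$ and cap $\lambda\ge1$ is tame if and only if its graph of ones satisfies one of the following:*

1. *It has no matching of size $\lambda+1$.*
2. *After its isolated vertices are removed, any $\lambda$ agents can be matched to any $\lambda$ items.*

*Proof.* A square is binding exactly when its ones contain a perfect matching. So the cell is tame exactly when all such squares are flexible. Either condition implies this. Conversely, if the cell is tame and (1) fails, Lemmas 3.6 and 3.3(3) give (2). ∎

Finally, the dichotomy has a market interpretation in the manner of Shapley and Shubik [12]. An *equilibrium* consists of a feasible matching, item prices $z_j\ge0$ and cell surcharges $t_{pq}\ge0$. An agent $i\in N_p$ obtains $u(i,j)-z_j-t_{pq}$ from an item $j\in M_q$, and zero from staying unmatched. Every agent must receive a best option, unassigned items must be free, and cells below their cap must carry no surcharge.

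**Corollary 5.4.** *For a rich domain $\mathcal D$, every instance of* AssignTC$(\mathcal D)$ *has an equilibrium if and only if every cell of $\mathcal D$ is tame.*

*Proof.* Take each agent's net utility as her dual variable. The equilibrium conditions are then exactly dual feasibility and complementary slackness for an integral solution of the relaxation. Apply Theorems 4.1 and 4.2. ∎

## 6 Discussion and Future Work

On rich domains, and assuming P ≠ NP, four properties coincide: exact solvability in polynomial time, the existence of an approximation scheme, integrality of some optimum of the relaxation in every instance, and guaranteed existence of equilibria. Each holds precisely when all cells are tame. Uniform utilities can be generalized this far, and no further cell can be added.

The classification does not cover restrictions that link different cells, such as a bound on the rank of the whole utility matrix. Our hard instances also use many blocks, so they do not address markets in which the numbers of types and blocks are both fixed. Two quantitative questions remain: how the best approximation ratio depends on the distance of the cells from tameness, and whether tame instances can be solved about as fast as uniform ones.
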